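# EXPONENTIAL COMPLEXITY OF THE INVERSE BARRIER METHOD WITH EXACT LINE SEARCH

Claude

*Autonomous unpublished manuscript*

This paper studies the inverse barrier method for linear programming, with Newton directions and exact line search. For each fixed rank $r>0$ we construct linear programs in $n$ variables, of input length polynomial in $n$, on which the method is not polynomial. Started on its central path, it needs more than $2^n$ Newton iterations to complete the first reduction of the barrier parameter, for any reduction factor between $2^{-n}$ and $1-2^{-n}$. The iterates are not assumed to stay near the path. The same construction gives an exponential lower bound for the logarithmic barrier function, from a starting point off the central path.

*Key words.* Inverse barrier, Newton's method, line search, linear programming, Klee–Minty cube, delay functions.

**1. Introduction.** This paper concerns the number of iterations of one of the oldest interior point methods. With the problem of minimizing $c\cdot x$ subject to affine constraints $\hat s_i(x)\ge0$, associate the function

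$$F_\mu(x)=\frac{c\cdot x}{\mu}+\sum_i\theta(\hat s_i(x)),\qquad \theta(s)=\begin{cases}s^{-r}/r,& r>0,\\ -\log s,& r=0.\end{cases}\tag{1.1}$$

Its minimizers $x(\mu)$ form the central path. The case $r=1$ is the inverse barrier of Carroll (1961) and Fiacco and McCormick (1968). It also has the form of the network delay function of Kleinrock (1964), and Bonnans and Haddou (2000) used this analogy to expand optimal routings near congestion. Their results describe the exact minimizers. We ask how long the classical method takes to find them.

That method multiplies $\mu$ by a fixed factor, and then returns to the central path by the iteration

$$x^{t+1}=x^t+\alpha d,\qquad d=-\nabla^2F_\mu(x^t)^{-1}\nabla F_\mu(x^t).\tag{1.2}$$

Here $\alpha$ minimizes $F_\mu(x^t+\alpha d)$ over all strictly feasible steps. For $r=0$ the method is polynomial; see Gonzaga (1991) and den Hertog, Roos, and Vial (1992). For $r>0$, den Hertog, Roos, and Terlaky (1994) obtained upper bounds that are not polynomial in the input length. To our knowledge it has remained open whether this is due to the method or to its analysis.

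We show that it is due to the method. For every fixed $r>0$ there are linear programs of polynomial length on which (1.2), started at an exact center, is still far from the next center after $2^n$ iterations (Theorem 7.1). One program serves for all reduction factors in $[2^{-n},1-2^{-n}]$. For $r=0$ the same bound holds from a suitable noncentral point (Theorem 7.2). Thus the good initialization provided by path following cannot be dropped, even for the logarithmic barrier.

The known exponential bounds for barrier methods are of another kind. Deza, Nematollahi, and Terlaky (2008) use exponentially many constraints. Allamigeon, Benchimol, Gaubert, and Joswig (2018) and Allamigeon, Gaubert, and Vandame (2022) use coefficients of exponential length. All three count the segments of a trajectory confined to a neighborhood of the central path. Such arguments do not apply to (1.2), since a line search may leave the neighborhood and take a shortcut. The lower bounds of Powell (1993) and Todd and Ye (1996) allow long steps, but are at most linear in the number of constraints. Closest to our work, Megiddo and Shub (1989) showed that continuous affine scaling trajectories starting near the boundary can visit all vertices of the cube of Klee and Minty (1972).

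We also start from that cube. The difficulty is that the Newton direction pushes small slacks away from zero, so the iterates do not stay on the edges. We therefore bend each facet slightly along a few creases. When a step meets a crease, the line search stops very close to the next piece of the facet, and the slack becomes small again. In this way every Newton iteration performs one simplex pivot. Repeated collisions with the boundary also drive the examples of Powell (1993) and Mascarenhas (1997). Placing the center by a redundant constraint is an idea of Deza, Nematollahi, and Terlaky (2008).

The polytopes are defined in the next section, and §3 collects estimates on their vertices. A single iteration is analyzed in §4 and the whole sequence in §5. Inexact line searches and delay functions are treated in §6. The last section states the results in terms of (1.1).

NOTATIONS. The rank $r\ge0$ is fixed, $q:=r+1$, and $n\ge4$. The letter $C$ denotes constants that depend only on $r$. We write $a\lesssim b$ if $a\le n^{Cn}b$, and $a\approx b$ if $a\lesssim b\lesssim a$. By $O(b)$ we mean a number, vector or matrix of norm $\lesssim b$. We set $\varepsilon:=2^{-\lceil C_0n\log_2n\rceil}$. The constant $C_0$ is chosen last, so large that every term $O(\varepsilon)$ below is at most $\sqrt\varepsilon$.

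**2. A family of creased cubes.** Let $U:=\varepsilon^{\nu}$, where $\nu=10$ if $r=0$ and $\nu=\max(10,2/r)$ otherwise. Let $\beta$ and $S$ be powers of two within a factor two of $\varepsilon^2U^q$ and $\varepsilon U^{1+r/2}$, respectively. Put $D:=S/\varepsilon$ and $\omega:=\beta/S$. Then

$$\omega\approx\varepsilon U^{r/2}\lesssim\varepsilon,\qquad S\approx\omega U,\qquad D\lesssim\varepsilon^{10},\qquad \beta/D=\varepsilon\omega\lesssim\varepsilon^2.\tag{2.1}$$

For $r=1$ one may take $\beta=\varepsilon^{22}$ and $S=\varepsilon^{16}$, so that $D=\varepsilon^{15}$ and $\omega=\varepsilon^6$.

Set $\eta_1=0$, $\eta_2=\varepsilon$, and $\eta_k=\eta:=1/(100n^2)$ for $k\ge3$. The Klee–Minty cube $Q$ is defined by the nonnegativity of its *walls*

$$b_{k,0}(x)=x_k-\eta_kx_{k-1},\qquad b_{k,1}(x)=1-x_k-\eta_kx_{k-1},\qquad k=1,\dots,n.$$

Its vertices are labeled by $z\in\{0,1\}^n$ through the equations $b_{k,z_k}=0$. The cost is $c\cdot x=-x_n$. Define

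$$h_k(x)=x_k+\dots+x_n,\qquad g_2(x)=0,\qquad g_k(x)=x_2+\dots+x_{k-2}+(1-x_{k-1})\quad(k\ge3).$$

We follow the reflected Gray code from $z=0$. If $h_1(z)$ is even, flip $z_1$. Otherwise flip the bit that follows the lowest nonzero bit. We stop after $2^{n-1}$ flips, the last of which is the first flip of $z_n$.

Each flip defines an edge of $Q$, called a *move*, and the index flipped is its *mover*. We call $x_1$ the *clock*. Clock moves alternate with the other moves. The *weight* of a move is $\Gamma=\varepsilon$ for a clock move and $\Gamma=1$ otherwise.

LEMMA 2.1. (i) *Along a move with mover $j$, the coordinate $x_n$ increases at a rate $\approx\Gamma$ per unit of variation of $x_j$.*

(ii) *During a clock move, the next mover is the only $k\ge2$ such that $g_k(z)=0$ and $h_k(z)$ is even. It differs from the previous mover.*

PROOF. The bit $z_j$ is flipped only when $h_j(z)$ is even. Along the move, $x_j$ varies with sign $(-1)^{z_j}$, and $dx_k=(-1)^{z_k}\eta_k\,dx_{k-1}$ for $k>j$. This gives (i).

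We have $g_k(z)=0$ exactly when $k=2$, or when $z_{k-1}$ is the lowest nonzero bit among $z_2,\dots,z_n$. In the second case $h_k(z)=h_2(z)-1$. If $h_2(z)$ is even, the clock move ends with $z_1=1$ and the next mover is 2. If it is odd, the move ends with $z_1=0$ and the next mover is the other candidate. Finally, $h_k(z)$ is odd just after a flip of $z_k$. □

Let $\tau_k=\frac14+\frac k{8n}$ and $\chi_i(v)=iv-i(i-1)/2$. Let $A$ be the set $\{0,\dots,n\}^2\times\{0,1\}$ without the triples $(0,a_2,1)$ with $a_2$ even. For $k\ge2$ and $a\in A$, put

$$\psi_{k,a}(x)=\chi_{a_1}(g_k(x)-\tau_k)+\chi_{a_2}(h_k(x)-\tau_k)+\frac{a_3(x_1-\tau_k)}{100n}.$$

The polytope $P$ is defined by constraints $s_i(x)\ge0$ of two kinds:

- the two *clock walls* $s_i=b_{1,z}$, for which we set $L_i=\kappa_i=1$;
- the *pieces* $s_i=b_{k,z}-D\psi_{k,a}$ of the wall $(k,z)$, for $k\ge2$, $z\in\{0,1\}$ and $a\in A$, for which we set $L_i=D$ and $\kappa_i=S$.

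There are fewer than $4(n+1)^3$ constraints. Since $\psi_{k,(0,0,0)}=0$, we have $P\subset Q\subset[0,1]^n$.

We study Newton's method with exact line search for the function

$$f=G+\Phi,\qquad \Phi(x):=\beta\sum_i\theta(s_i(x)/\kappa_i).$$

Here $G$ is convex, twice continuously differentiable, and satisfies on $P$

$$\nabla G=\lambda c+O(\varepsilon^2),\qquad\nabla^2G=O(\beta),\qquad\text{for some constant }\lambda\approx1.\tag{H}$$

As a function of $s_i$, the $i$th term of $\Phi$ has derivative $-y_i$ and second derivative $qy_i/s_i$, where

$$y_i:=\beta\kappa_i^r/s_i^q,\qquad\text{so that}\quad y_is_i=\beta(\kappa_i/s_i)^r.\tag{2.2}$$

For a piece this reads $y_i=\omega(S/s_i)^q$.

**3. Preliminary estimates.** We first determine which pieces are active along the path.

LEMMA 3.1. *At both ends of a move, for every $k\ge2$, one of the $\psi_{k,a}$ exceeds all the others by $\gtrsim1$. Along a move with mover $j$, let $k\notin\{1,j\}$.*

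(i) *If $j=1$ and $k$ is the next mover, the same function exceeds the others by $\gtrsim1$ throughout.*

(ii) *Otherwise the maximum passes exactly once from one function to another. Their difference has slope $\approx1$ in absolute value, and all other functions stay below the maximum by $\gtrsim1$.*

*The $n-2$ crossing points of a move are at distance $\gtrsim1$ from each other and from its ends.*

PROOF. Since $\chi_{i+1}(v)-\chi_i(v)=v-i$, the index $i$ maximizes $\chi_i(v)$ on $[i-1,i]$. Along the move, each coordinate other than $x_j$ is within $\eta$ of its bit. Rounding these coordinates changes $g_k$ and $h_k$ by at most $1/(100n)$. The last term of $\psi_{k,a}$ is also at most $1/(100n)$ in absolute value.

As $\frac14<\tau_k\le\frac38$, a pair $(a_1,a_2)$ loses by at least $\frac15$ unless it equals $(g_k(z),h_k(z))$ for one of the two ends $z$. At an end, only the pair belonging to that end competes. When $x_1\in\{0,1\}$, the best admissible $a_3$ for a given pair wins by at least $1/(400n)$. This proves the first assertion.

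If $j=1$, only one pair competes. The two values of $a_3$ cross at $x_1=\tau_k$, unless $a_3=1$ is excluded from $A$. By Lemma 2.1(ii), this happens exactly when $k$ is the next mover.

If $j\ge2$, then $x_j$ occurs in exactly one of $g_k$ and $h_k$, so two functions compete. Their difference has slope between $\frac12$ and 2 in absolute value. It vanishes at a point where $x_j$ is within $1/(50n)$ of $\tau_k$ or of $1-\tau_k$.

The numbers $\tau_k$ and $1-\tau_k$ lie in $[\frac14,\frac34]$ and are at least $1/(8n)$ apart, which gives the last assertion. □

Let $v^0,v^1,\dots$ be the ends of the moves and the crossing points, in the order of the path. We call the former *corners* and the latter *creases*. Let $B^t$ consist of the clock wall through $v^t$, if there is one, and of the pieces with maximal $\psi_{k,a}(v^t)$ of the other walls through $v^t$. At a crease one wall contributes two pieces, the *crease pair*. Each $B^t$ has $n$ elements, and consecutive sets differ by one exchange. Each move consists of $n-1$ exchanges.

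LEMMA 3.2. *Let $B=B^t$. The equations $s_i=0$, $i\in B$, define a vertex $u=u^t=v^t+O(D)$ of $P$. The functions $\sigma_i:=s_i/L_i$, $i\in B$, are affine coordinates with the following properties.*

(i) $\partial x/\partial\sigma_i=O(1)$. *Moreover, $\partial x/\partial s_i=O(1)$ unless $i$ belongs to a crease pair.*

(ii) *Let $l\notin B$. Then $s_l(u)\approx D$ if $l$ is a piece of a wall represented in $B$, and $s_l(u)\approx1$ otherwise. In both cases*

$$s_l(x)/s_l(u)=1+\sum_{i\in B}O(1)\,\sigma_i(x).$$

PROOF. At a corner, the system that gives $x$ in terms of the slacks is an $O(D)$ perturbation of a bidiagonal system with bounded inverse.

At a crease with pair $i,i'$, replace the equation for $s_{i'}$ by the equation for $(s_i-s_{i'})/D=\sigma_i-\sigma_{i'}$. This quantity is the difference of the two crossing functions. The new system is an $O(D)$ perturbation of a system in which $n-1$ equations define the edge of $Q$, and the last one has slope $\approx1$ along that edge. Its inverse is $O(1)$. This proves (i) and the estimate of $u$.

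If $l$ and $i\in B$ are pieces of the same wall, then $s_l/D$ equals $\sigma_i$ plus a difference of two functions $\psi_{k,a}$. By Lemma 3.1 this difference is $\approx1$ at $u$. The walls not represented in $B$ are at least $\frac15$ at $v^t$. Together with (i), this gives (ii) and the feasibility of $u$. □

We say that $x$ is *near* $u$ if $0\le\sigma_i(x)\lesssim\varepsilon$ for all $i\in B$. Then $x=u+O(\varepsilon)$, and $s_l(x)\approx s_l(u)$ for $l\notin B$. We write $\partial_i$ for the derivative with respect to $s_i$ in the coordinates $(s_i)_{i\in B}$, and $\gamma_i:=\partial_i(\lambda c\cdot x)$.

Consider a pivot from $u=u^t$ to $u'=u^{t+1}$ during a move of weight $\Gamma$. Primes will refer to $u'$. Let $o$ be the leaving constraint and $e$ the entering one. The other elements of $B$ are said to *stay*. Put

$$\ell_o=s_o(u'),\qquad\ell_e=s_e(u),\qquad\Delta=\lambda(u'_n-u_n).$$

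By Lemmas 2.1, 3.1 and 3.2,

$$\Delta\approx\Gamma,\qquad\gamma_o=-\Delta/\ell_o,\qquad\gamma'_e=\Delta/\ell_e.\tag{3.1}$$

Furthermore, $\ell_o\approx1$ if $u$ is a corner and $\ell_o\approx D$ if $u$ is a crease. The same holds for $\ell_e$ according to the type of $u'$. At a crease, the pair consists of the constraint that has just entered and the one about to leave.

LEMMA 3.3. *Let $x$ be an interior point near $u$. Then $y_is_i\gtrsim\beta$ for $i\in B$, and $y_ls_l\lesssim\beta$ for $l\notin B$. If $i\in B$ has just entered or is about to leave, then*

$$\partial_if=(1+O(\varepsilon))\gamma_i-y_i.$$

*For the other $i\in B$ we have $\partial_if=O(1)-y_i$.*

PROOF. The first statement follows from (2.2) and Lemma 3.2(ii). By the same lemma, the constraints outside $B$ contribute $O(\beta/L_i)=O(\varepsilon^2)$ to $\partial_if$.

If $i$ has just entered or is about to leave, then $\partial x/\partial s_i$ is an edge vector divided by the corresponding $\ell_i$. So (H) gives $\partial_iG=\gamma_i+O(\varepsilon^2/\ell_i)$, while $|\gamma_i|\gtrsim\varepsilon/\ell_i\gtrsim\varepsilon$ by (3.1). For the other $i$, use Lemma 3.2(i). □

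**4. Expansion of one Newton iteration.** Let $x$ be an interior point near $u$, and let $d$ be the Newton direction of $f$ at $x$. For $i\in B$, write $\dot s_i=\nabla s_i\cdot d$ and $\delta_i=\dot s_i/s_i$. Set

$$M_i:=\sigma_i|\partial_if|/y_i,\qquad M:=\max_{i\in B}M_i.$$

LEMMA 4.1. *For every $i\in B$,*

$$q\delta_i=-\frac{\partial_if}{y_i}+O\Big(\frac{\beta M}{L_iy_i}\Big),\qquad\text{and}\qquad\frac{\beta}{L_iy_i}\lesssim\varepsilon.\tag{4.1}$$

*If $M=M_o$ and $\partial_of<0$, then $\dot s_o=(1+O(\varepsilon))L_oM/q$.*

PROOF. Use the coordinates $\sigma$, in which $d$ has components $\dot\sigma_i=\sigma_i\delta_i$. By (H) and Lemmas 3.2 and 3.3, the function $G$ and the terms outside $B$ have Hessian $O(\beta)$. Row $i$ of the Newton system is therefore

$$qL_iy_i\delta_i=-L_i\partial_if+O(\beta\|\dot\sigma\|).$$

We have $\beta/(L_iy_i)=\sigma_i\beta/(y_is_i)\lesssim\varepsilon$. Hence

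$$q\dot\sigma_i=-\sigma_i\partial_if/y_i+O(\varepsilon^2\|\dot\sigma\|).$$

This gives $\|\dot\sigma\|\lesssim M$, and all the assertions follow. □

The next lemma locates the result of the line search. Its conclusion on $y_e$ does not depend on the previous iterates, and this prevents errors from accumulating.

LEMMA 4.2. *Assume $\dot s_o>0$, and set $\alpha_0:=\ell_o/\dot s_o$. Assume that each staying constraint satisfies $y_is_i\lesssim\varepsilon^2$ and one of the conditions*

$$\text{(a)}\ \ \alpha_0|\delta_i|\lesssim\varepsilon,\qquad\qquad\text{(b)}\ \ \delta_i>0\ \text{ and }\ \alpha_0\dot s_i\lesssim\varepsilon L_i.$$

*Then the exact step is $(1+O(\varepsilon))\alpha_0$. The new point is near $u'$, and at that point $y_e=(1+O(\varepsilon))\gamma'_e$.*

PROOF. Put $x_\alpha=x+\alpha d$ and $\varphi(\alpha)=f(x_\alpha)$. For $0\le\alpha\le2\alpha_0$, the staying slacks are positive and $O(\varepsilon L_i)$. By Lemma 3.2(ii), and since $s_e(u')=0$,

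$$\frac{s_e(x_\alpha)}{\ell_e}=1-\frac{s_o(x_\alpha)}{\ell_o}+\sum_{i\text{ stays}}O(1)\,\sigma_i(x_\alpha)=1-\frac\alpha{\alpha_0}+O(\varepsilon).$$

So $s_e(x)=(1+O(\varepsilon))\ell_e$, and $s_e$ vanishes at some $\bar\alpha=(1+O(\varepsilon))\alpha_0$. The point $x_{\bar\alpha}$ is near $u'$, hence all its other slacks are positive. Thus $\bar\alpha$ is the largest feasible step.

Define $\alpha_1$ by $s_e(x_{\alpha_1})=\varepsilon L_e$. As $\ell_e\gtrsim L_e$, we have $\alpha_1=(1-O(\varepsilon))\bar\alpha$. For $\alpha\in[\alpha_1,\bar\alpha)$ the point $x_\alpha$ is near $u'$, and

$$\bar\alpha\varphi'(\alpha)=-\partial'_ef(x_\alpha)\,s_e(x)+\sum_{i\text{ stays}}\partial'_if(x_\alpha)\,\bar\alpha\dot s_i.\tag{4.2}$$

We bound the sum. Under either (a) or (b),

$$|\bar\alpha\dot s_i|\lesssim s_i(x_\alpha)\lesssim\varepsilon L_i,\qquad y_i(x_\alpha)s_i(x_\alpha)\lesssim\varepsilon^2.$$

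Also $|\partial_i'f+y_i|\lesssim\Gamma/L_i$. Indeed, the left side is $O(\Gamma/D)$ for a member of a crease pair, and $O(1)$ otherwise. The bound $O(1)$ suffices because $D\lesssim\Gamma$, and because a clock wall stays only when $\Gamma=1$.

The sum in (4.2) is therefore $O(\varepsilon\Gamma)$. Lemma 3.3 and (3.1) now give

$$\frac{\bar\alpha\varphi'(\alpha)}{\Delta}=(1+O(\varepsilon))\frac{y_e(x_\alpha)}{\gamma'_e}-1+O(\varepsilon).\tag{4.3}$$

At $\alpha_1$ we have $y_e/\gamma'_e=O(\varepsilon)$. For a piece this holds because $y_e=\omega$ and $\gamma'_e\gtrsim1$. For a clock wall it holds because $y_e=\beta\varepsilon^{-q}\lesssim\varepsilon^2$ and $\gamma'_e\approx\varepsilon$. Since $y_e\to\infty$ as $\alpha\to\bar\alpha$, the unique zero of $\varphi'$ lies in $(\alpha_1,\bar\alpha)$. The result follows from (4.3). □

**5. The sequence of iterates.** We start from a point $x^0$ such that

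$$s_i(x^0)\approx\varepsilon L_i,\qquad i\in B^0.\tag{5.1}$$

Call a constraint of the current basis *fresh* if $y_i$ is within a factor 2 of the multiplier $\gamma_i$ it had at the vertex where it entered. Call a piece *loose* if $s_i\approx S$. Put

$$\zeta_\Gamma:=\big(\beta/(\varepsilon\Gamma)\big)^{1/q},\qquad\text{so that}\quad\zeta_\varepsilon\approx U\ \text{ and }\ \zeta_1\lesssim U.$$

From (2.2) and (3.1) we obtain the following orders of magnitude.

| Constraint | $y_i$ | $s_i$ |
|---|---|---|
| fresh piece, entered at a crease in a move of weight $\Gamma$ | $\Gamma/D$ | $\zeta_\Gamma S$ |
| fresh piece, entered at a corner | $1$ | $\omega^{1/q}S$ |
| fresh clock wall | $\varepsilon$ | $\zeta_1$ |
| loose piece | $\omega$ | $S$ |

In all four cases $s_i\lesssim\varepsilon L_i$, $y_i\gtrsim\omega$, and $y_is_i\lesssim\varepsilon^2$.

There are two kinds of steps. We call them *short* and *long*, according to the size of $\alpha$.

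LEMMA 5.1 (short steps). *Suppose that $x=x^0$, or that $u$ is a crease and the following conditions hold:*

- *the constraint that has just entered is fresh;*
- *the other staying constraints are fresh or loose;*
- *$o$ is loose, or is a fresh piece that entered at a corner.*

*Then Lemma 4.2 applies, and the step multiplies each staying slack by $1+O(\varepsilon)$.*

PROOF. By Lemma 3.3, each staying constraint has $|\partial_if|/y_i\lesssim1/\omega$, hence $M_i\lesssim\varepsilon/\omega$. Also $\partial_of<0$ and $|\partial_of|\gtrsim\varepsilon/\ell_o$. We claim that

$$M_o\gtrsim1/(\varepsilon\omega).\tag{5.2}$$

At a crease we have $\sigma_o\gtrsim\varepsilon\omega^{1/q}$, $y_o\lesssim1$, and $\ell_o\approx D\approx\omega U/\varepsilon$. Since $\omega^{1/q}\gtrsim\varepsilon U^{1/2}$,

$$\varepsilon\omega M_o\gtrsim\varepsilon^4\omega^{1/q}/U\gtrsim\varepsilon^5U^{-1/2}\ge1.$$

At $x^0$, the leaving constraint is a clock wall with $\sigma_o\approx\varepsilon$ and $y_o\approx\beta\varepsilon^{-q}$. Then

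$$\varepsilon\omega M_o\gtrsim\varepsilon^{q+3}/S\approx\varepsilon^{r+3}/U^{1+r/2}\ge1.$$

This proves (5.2), and so $M=M_o$. In both cases $\ell_o\approx L_o$, and Lemma 4.1 gives $\alpha_0\approx1/M$. For a staying constraint, (4.1) yields

$$\alpha_0|\delta_i|\lesssim\frac1{\omega M}+\varepsilon\lesssim\varepsilon,$$

which is condition (a). □

LEMMA 5.2 (long steps). *Let $u$ be a corner that has just been reached by a short step, at the end of a move of weight $\Gamma$. Let $p$ be the constraint that has just entered. Assume that:*

- *$p$ is fresh;*
- *$o$ is fresh if it is a clock wall, and loose otherwise;*
- *the other $n-2$ constraints of $B$ are fresh and entered at creases of that move.*

*Then Lemma 4.2 applies. The step multiplies $s_p$ by $1+O(\varepsilon)$ and makes those $n-2$ pieces loose.*

PROOF. Write $\zeta=\zeta_\Gamma$. There are two cases.

- If $\Gamma=1$, then $o$ is a clock wall, with $s_o\approx\zeta$ and $-\partial_of\approx y_o\approx\varepsilon$.
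- If $\Gamma=\varepsilon$, then $o$ is loose, with $s_o\approx\omega\zeta$, $y_o\approx\omega$, and $-\partial_of\approx1$.

In both cases

$$M_o\approx\zeta/L_o,\qquad s_o|\partial_of|\lesssim\Gamma\zeta,\qquad y_p\approx\Gamma,\qquad L_oL_p=D.$$

Each of the other $n-2$ pieces satisfies

$$-\partial_if=(1+O(\varepsilon))y_i,\qquad M_i\approx\varepsilon\zeta,\qquad s_i|\partial_if|\approx\varepsilon\Gamma\zeta.$$

The main point is that $\partial_pf$ is very small. Let $x^-$ be the previous iterate. The line search was exact, so

$$\sum_{i\in B}\partial_if(x)\,\big(s_i(x)-s_i(x^-)\big)=0.\tag{5.3}$$

Here $s_p(x^-)-s_p(x)\approx1$. The other differences are $O(\varepsilon s_i)$ because the step was short. It follows that $|\partial_pf|\lesssim\varepsilon\Gamma\zeta$, that is, $|\partial_pf|/y_p\lesssim\varepsilon\zeta$.

Consequently $M=M_o$. Lemma 4.1 gives $\dot s_o\approx\zeta$, and so $\alpha_0\approx1/\zeta$. For every staying constraint, the error term in (4.1) is

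$$O\Big(\frac{\beta\zeta}{D\Gamma}\Big)=O(\omega\zeta)=O(\varepsilon\zeta).$$

Thus $\alpha_0|\delta_p|\lesssim\varepsilon$, which is condition (a). Each of the other pieces has $q\delta_i=1+O(\varepsilon)$, hence $\alpha_0\dot s_i\approx s_i/\zeta\approx S$. This is condition (b), and it shows that the piece becomes loose. □

We can now describe the whole sequence.

THEOREM 5.3. *Assume* (H) *and* (5.1). *The iterates of Newton's method with exact line search for $f$ are such that $x^t$ is near $u^t$ for all $t\le(n-1)2^{n-1}$. Let $x^*$ be the minimizer of $f$. For all $t\le2^n$,*

$$x^t_n\le\tfrac14,\qquad x^*_n\ge\tfrac34,\qquad\big(f(x^t)-f(x^*)\big)/\beta\ge2^n.$$

*If $r>0$, the Newton decrement $(d\cdot\nabla^2f\,d/\beta)^{1/2}$ is at least 1 at each of these iterates.*

PROOF. We show by induction on the moves that the hypotheses of Lemma 5.2 hold at the end of each move.

*A clock move.* After its first step, the $n-1$ pieces of the basis are loose, with at most one exception. The exception is the piece of the previous mover, which is fresh. This follows from Lemma 5.1 for the first move, and from Lemma 5.2 for the later ones. At this point the first entering piece is also present, and is fresh by Lemma 4.2.

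The remaining steps start at creases, and Lemma 5.1 applies to each of them. By Lemma 3.1, the piece of every wall is replaced by a fresh one, except that of the next mover. By Lemma 2.1(ii) the next mover is not the previous one, so its piece is loose. The last step brings in a fresh clock wall. These are the required hypotheses.

*Any other move.* By Lemma 5.2, the first step keeps the clock wall fresh and makes the other staying pieces loose. The following short steps replace each of these pieces by a fresh one. The last step brings in a fresh piece of the opposite wall of the mover. The required hypotheses hold again.

*The constants do not grow with $t$.* A constraint enters with $y_i=(1+O(\varepsilon))\gamma_i$. Its slack is multiplied at most $2n$ times by $1+O(\varepsilon)$ before it leaves or becomes loose. So the factor 2 in the definition of freshness is respected.

There are two generations of loose pieces.

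1. Those present in a clock move come from (5.1) or from a long step at which all constraints are fresh. Up to factors $1+O(\varepsilon)$, their slacks are determined by (5.1) or by fresh values, and by the geometry of $P$.
2. Those created in any other move depend in addition on one loose piece of the first generation. All of them leave during that same move, and they affect later iterates only through terms $O(\varepsilon)$.

Hence one set of constants serves for all moves, and $C_0$ can be chosen afterward. The first assertion is proved.

Since $2^n\le(n-1)(2^{n-1}-1)$, the bit $z_n$ is still zero at time $t\le2^n$. So $x_n^t\le\frac14$. At $x^\circ=(\frac12,\dots,\frac12,\frac78)$ all slacks are $\approx1$, hence $\nabla f(x^\circ)=\lambda c+O(\varepsilon^2)$. By convexity,

$$f(x)-f(x^\circ)\ge\lambda(\tfrac78-x_n)-O(\varepsilon^2).$$

This gives $x^*_n\ge\frac34$ and $f(x^t)-f(x^*)\gtrsim1$.

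Finally, the squared decrement is at least $y_is_i\delta_i^2/\beta$ for each $i\in B$. At a short step, take $i=o$; then $y_os_o\gtrsim\beta$, and $\delta_o\gtrsim\varepsilon^{-3}$ by (5.2). At a long step, take a piece that becomes loose. It has $\delta_i\approx1$, and $y_is_i/\beta\gtrsim U^{-r}\ge\varepsilon^{-2}$ if $r>0$. □

**6. Extensions.** The line search need not be carried out to infinite precision. Let $\alpha^*$ denote the exact step.

PROPOSITION 6.1. *Theorem 5.3 remains true for any strictly feasible steps such that $\alpha\ge\alpha^*/2$ and $\alpha|\varphi'(\alpha)|\le\beta$.*

PROOF. In the proof of Lemma 4.2, $\varphi'$ is increasing and $\bar\alpha\varphi'(\alpha_1)\le-\Delta/2$. Since $\beta\lesssim\varepsilon\Delta$, such a step exceeds $\alpha_1$, and (4.3) gives the same conclusion. In Lemma 5.2, the right side of (5.3) becomes $O(\beta)$. This is harmless, because $\beta=\varepsilon\Gamma\zeta^q\le\varepsilon\Gamma\zeta$. Exactness is used nowhere else. □

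For the function (1.1), the second condition says that the derivative of $F_\mu$ at the new point, along the step just taken, is at most 1 in absolute value.

We next return to delay functions. Consider $n$ unit demands, the $k$th of which is split in proportions $x_k$ and $1-x_k$ between two routes. We allow a route to consume an arc-dependent amount of capacity per unit of flow. With unit capacities, the delay is

$$\sum_i\frac1{1-\sum_k\big(a_{ik}x_k+a'_{ik}(1-x_k)\big)},\qquad a_{ik},a'_{ik}\ge0.\tag{6.1}$$

PROPOSITION 6.2. *There are instances of* (6.1) *and starting points, of length polynomial in $n$, for which the first $2^n$ iterates of Newton's method with exact line search are at distance at least $\frac12$ from the optimal routing.*

PROOF. Take $r=1$, $\hat s_0=\beta^2(1+\beta x_n)$, and $G=\beta/\hat s_0$. Then (H) holds with $\lambda=1$. With $\hat s_i=s_i/\kappa_i$ for the other constraints, we have $f/\beta=\sum_i1/\hat s_i$.

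Let $K$ be a power of two, of polynomial length, such that each affine function $1-\hat s_i/K$ is positive on $[0,1]^n$. Each of them is then a nonnegative combination of the $x_k$ and the $1-x_k$. So $Kf/\beta$ has the form (6.1). The bounds $0\le x_k\le1$ follow from the capacity constraints, since $P\subset[0,1]^n$. Apply Theorem 5.3. □

**7. Conclusion.** It remains to express Theorem 5.3 in terms of (1.1), and to start the method on its central path.

THEOREM 7.1. *Fix $r>0$. For every $n\ge4$ there are a number $\mu_0>0$ and a linear program with the following properties.*

(i) *The program has $n$ variables, at most $4(n+1)^3$ constraints, and cost $-x_n$. Its feasible set lies in $[0,1]^n$ and has nonempty interior. Its coefficients and $\mu_0$ are rational numbers of at most $Cn\log n$ bits.*

(ii) *Let $2^{-n}\le\mu/\mu_0\le1-2^{-n}$, and apply* (1.2) *to $F_\mu$ from $x^0=x(\mu_0)$. Then, for all $t\le2^n$,*

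$$x^t_n\le\tfrac14,\qquad x_n(\mu)\ge\tfrac34,\qquad F_\mu(x^t)-\min F_\mu\ge2^n,$$

*and the Newton decrement of $F_\mu$ at $x^t$ is at least 1.*

*Assertion* (ii) *also holds from every point within $2^{-Cn\log n}$ of $x(\mu_0)$, and for the inexact steps of Proposition 6.1.*

PROOF. Take $\mu_0=\beta$, the constraints $\hat s_i=s_i/\kappa_i$, and one more constraint $\hat s_0$ that we now define.

Let $\bar x$ be the point where $s_i=\varepsilon L_i$ for all $i\in B^0$. At $\bar x$, the pieces in $B^0$ have $y_i=\omega$, which is $O(\varepsilon^2)$ because $r>0$. The clock wall in $B^0$ has $y_i=\beta\varepsilon^{-q}$, and the other constraints have $y_l\lesssim\beta/D$. Therefore

$$w:=c+\nabla\Phi(\bar x)=c+O(\varepsilon^2).$$

Choose a power of two $\rho$ with $\rho^r\approx\beta^{q+3}$, and a dyadic vector $\xi$ with $\beta\rho^{-r}\xi=w+O(\beta^{q+2})$. Both need at most $Cn\log n$ bits per entry. Set

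$$\hat s_0(x)=\rho\,(1+\xi\cdot x).$$

Since $\xi=O(\beta^{q+2})$, this constraint is redundant. On $P$, the function $\beta\theta(\hat s_0)$ has gradient $-w+O(\beta^{q+2})$ and Hessian $O(\beta^{q+2})$.

It follows that $\beta F_{\mu_0}$ has gradient $O(\beta^{q+2})$ at $\bar x$. This function is strongly convex with modulus $\gtrsim\beta^q$. Indeed, the walls $b_{k,0}$ occur among the constraints, and each of them has $qy_i/s_i\ge\beta S^r\ge\beta^q$. Hence $x(\mu_0)=\bar x+O(\beta^2)$. Since $\beta\le S\lesssim\varepsilon$, the center and all points within $\beta^2$ of it satisfy (5.1).

Finally, $\beta F_\mu=G+\Phi$ with

$$G=(\mu_0/\mu)\,c\cdot x+\beta\theta(\hat s_0).$$

This function satisfies (H) with $\lambda=\mu_0/\mu-1\in[2^{-n},2^n]$. Apply Theorem 5.3 and Proposition 6.1. □

The inverse barrier method with exact line search is therefore not polynomial, for any fixed rank and any fixed reduction factor. This holds for every centering test that requires a Newton decrement below 1, or a gap in $F_\mu$ below $2^n$. Newton's method is affine invariant, so the statement also applies to the standard form, in which the slacks are the variables.

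THEOREM 7.2. *For every $n\ge4$ there are a linear program and a number $\mu$ as in Theorem 7.1*(i), *and an interior point $x^0$ with coordinates of at most $Cn\log n$ bits, with the following property. The iterates* (1.2) *for the logarithmic barrier function satisfy*

$$\|x^t-x(\mu)\|_\infty\ge\tfrac12\quad\text{and}\quad F_\mu(x^t)-\min F_\mu\ge2^n\qquad\text{for all }t\le2^n.$$

PROOF. Take $r=0$, $\mu=\beta$, and $G=c\cdot x$. Then $f/\beta$ and $F_\mu$ differ by a constant. Apply Theorem 5.3 from a dyadic point satisfying (5.1). □

The proofs use accurate line searches that may return steps much larger than 1. They do not cover backtracking, or a line search restricted to $[0,1]$. Proposition 6.2 uses arc-dependent consumption coefficients. We do not know whether it holds for ordinary multicommodity flows, in which all these coefficients are 0 or 1.
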